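# A Short Proof of the Separation-Sufficiency Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separation and sufficiency are two criteria of group fairness whose violations can be measured by conditional $f$-information. Benger and Ligett (FORC 2025) showed that, on finite alphabets, the two measures trade off along a convex, nonincreasing curve that reaches zero, provided that the protected attribute and the label are independent given the data. We give a short, self-contained proof that uses Jensen's inequality and a coin toss. It needs no convex hull construction, no reconstruction of predictors from posteriors, and no compactness. It covers every $f$-divergence for which the data's own deviation from separation is finite. This condition is implicit in the original work, and we show that the theorem can fail without it.

**2012 ACM Subject Classification** Mathematics of computing → Information theory; Theory of computation → Machine learning theory

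**Keywords and phrases** Group fairness, separation, sufficiency, $f$-information, time sharing

## 1 Introduction

Suppose that a lender summarizes an applicant's file $X$ by a score $R$, in order to predict repayment $Y$. There are two natural things to ask of the score with respect to a protected attribute $A$. *Separation* asks that, once the outcome is known, the score say nothing further about group membership. *Sufficiency* asks that, once the score is known, the outcome say nothing further about group membership. Chouldechova [5] and Kleinberg, Mullainathan, and Raghavan [9] showed that these demands generally conflict.

Benger and Ligett [2] quantified the conflict. They consider the least deviation from sufficiency, $\Phi(\xi)$, among predictors whose deviation from separation is exactly $\xi$. Their tradeoff theorem [2, Theorem 14] says that if $A\perp Y\mid X$, then $\Phi$ is convex, is nonincreasing, and attains zero.

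Their proof is geometric. It lifts the simplex of distributions of $X$ by three auxiliary functions, takes the convex hull of the resulting graph, and slices the hull at $P(X)$. It then identifies the slice with the achievable region, which requires building a predictor for each point by Bayes' rule and computing its deviations. Finally, it projects the region and locates its right end by the data processing inequality.

### 1.1 Our contribution

We prove the tradeoff theorem without this construction (Theorem 5). We first write both deviations as average divergences between conditional distributions of $A$ (Section 3.2). In this form, Jensen's inequality shows that no predictor violates separation more than $X$ does. The same form shows that choosing between two predictors by a revealed coin averages both deviations. These two facts give the theorem, along with the domain of $\Phi$ [2, Theorem 12]. The proof invokes no result other than Jensen's inequality.

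As in [2], all variables are finite, and a predictor may have any finite output alphabet. We assume that $I_f(A;X|Y)<\infty$. This always holds for KL divergence, total variation, and $\chi^2$-divergence. It is also implicit in [2], where the achievable region is a subset of $\mathbb R^3$, and it cannot be dropped (Example 9).

The theorem does not need $\Phi$ to be continuous or attained as a minimum [2, Corollary 11]. We prove these two properties separately, for finite deviations, in Appendix A. In [2] they are deduced from compactness of the achievable region, which turns out to fail for $\chi^2$-divergence (Example 8).

### 1.2 Related Work

The model and the theorem are due to Benger and Ligett [2], whose proof is the only earlier one that we know of. We keep their final step, in which monotonicity follows from convexity and a zero at the right endpoint. Their proof also already expresses the deviations as averages over posteriors. The convex hull method goes back to Witsenhausen and Wyner [11], and was extended to $f$-information by Hsu et al. [7].

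The tools that we use instead are classical. The revealed coin is the time-sharing variable of information theory (see, e.g., [6]), and our use of Jensen's inequality is the usual proof of data processing (see [10, Chapter 7]). Closest to our argument is that of Xu [12], who uses revealed randomization to show that the frontier between separation and *utility* is concave, with both measured by Shannon information. For the privacy funnel, convexity and a ratio inequality analogous to (3) appear in Calmon et al. [4]. What we add is the observation that time sharing yields the separation-sufficiency theorem directly for general $f$, although the chain rule is not available there.

In later work, Benger and Ligett [3] minimize the deviation from separation among binary classifiers that satisfy sufficiency. That is a different problem, because the output alphabet is fixed.

## 2 Preliminaries

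### 2.1 Predictors and Fairness Criteria

Fix a joint distribution of the data $X$, the label $Y$, and the protected attribute $A$, each with a finite alphabet.

▶ **Definition 1** (Predictors and criteria)**.** *A* predictor *is a finite random variable $R$ generated from $X$ by a channel $P(R|X)$, so that $P(a,y,x,r)=P(a,y,x)P(r|x)$. It satisfies* separation *if $A\perp R\mid Y$, and* sufficiency *if $A\perp Y\mid R$.*

Constants are predictors, and so is $X$ itself.

### 2.2 Notation

We write $P(A|y,r)$ for the distribution of $A$ given $Y=y$ and $R=r$, and $\mathcal X$ for the support of $X$. Averages omit conditioning events of probability zero, and $0\cdot\infty=0$.

## 3 The Relaxed Criteria

### 3.1 $f$-Information and the Two Deviations

Fix a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Setting $f(0):=\lim_{t\downarrow0}f(t)$, which may be $+\infty$, keeps $f$ convex on $[0,\infty)$. We will only compare distributions $P$ and $Q$ for which $Q(u)=0$ implies $P(u)=0$.

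▶ **Definition 2** ($f$-Divergence and $f$-information)**.** *For such $P$ and $Q$, and for finite random variables $U,V,W$, let*

$$D_f[P\|Q]:=\sum_{u:\,Q(u)>0}Q(u)\,f\!\left(\frac{P(u)}{Q(u)}\right),\qquad I_f(U;V|W):=\mathbb E_W\,D_f[P(U,V|W)\,\|\,P(U|W)P(V|W)].$$

*When $W$ is constant we write $I_f(U;V)$.*

Since $f$ is convex, $D_f[P\|Q]$ is convex in $P$, and Jensen's inequality gives $D_f[P\|Q]\ge f(1)=0$. Also, $D_f[Q\|Q]=0$. If $f(0)<\infty$, all of these quantities are finite.

▶ **Definition 3** (Deviations [2])**.** *The deviations of a predictor $R$ from separation and from sufficiency are $\Delta_{\rm sep}(R):=I_f(A;R|Y)$ and $\Delta_{\rm suff}(R):=I_f(A;Y|R)$.*

### 3.2 Interpreting the Deviations as Belief Updates

Substituting $P(u,v|w)=P(v|w)P(u|v,w)$ in Definition 2 gives

$$I_f(U;V|W)=\sum_{v,w}P(v,w)\,D_f[P(U|v,w)\,\|\,P(U|w)].\tag{1}$$

In particular,

$$\begin{aligned}\Delta_{\rm sep}(R)&=\sum_{y,r}P(y,r)\,D_f[P(A|y,r)\,\|\,P(A|y)],\\ \Delta_{\rm suff}(R)&=\sum_{y,r}P(y,r)\,D_f[P(A|y,r)\,\|\,P(A|r)].\end{aligned}\tag{2}$$

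Think of an observer who learns $Y$ and $R$ in one order or the other. Each deviation measures how far the second observation moves her belief about $A$.

## 4 Main Results

The question is how close a predictor can come to sufficiency when its deviation from separation is prescribed.

▶ **Definition 4** (The separation-sufficiency function [2])**.** *For every value $\xi$ that $\Delta_{\rm sep}$ takes on some predictor, let*

$$\Phi(\xi):=\inf\{\Delta_{\rm suff}(R)\mid R\text{ is a predictor and }\Delta_{\rm sep}(R)=\xi\}\in[0,\infty].$$

### 4.1 The Separation-Sufficiency Tradeoff

▶ **Theorem 5** (Benger and Ligett [2, Theorems 12 and 14])**.** *Suppose that $X,Y,A$ are finite and $M:=I_f(A;X|Y)<\infty$. Then $\Phi$ has domain $[0,M]$ and is convex. If also $A\perp Y\mid X$, then some predictor satisfies sufficiency, $\Phi(M)=0$, and $\Phi$ is nonincreasing. More precisely,*

$$\Phi(\xi')\le\frac{M-\xi'}{M-\xi}\,\Phi(\xi)\qquad\text{for }0\le\xi<\xi'\le M.\tag{3}$$

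**Proof.** *Step 1: Every predictor has $\Delta_{\rm sep}(R)\le M$.* Since $R$ is generated from $X$, we have

$$P(A|y,r)=\sum_xP(x|y,r)\,P(A|y,x).\tag{4}$$

Applying Jensen's inequality to each term in the first line of (2) gives

$$\Delta_{\rm sep}(R)\le\sum_{y,r,x}P(y,r)P(x|y,r)\,D_f[P(A|y,x)\,\|\,P(A|y)]=\Delta_{\rm sep}(X)=M.$$

*Step 2: A revealed coin averages both deviations.* Given predictors $R_0,R_1$ and $\lambda\in[0,1]$, toss an independent coin $T\sim\mathrm{Ber}(\lambda)$ and output $R:=(T,R_T)$. This is a predictor, and

$$P\big(a,y,R=(t,r)\big)=P(T=t)\,P(a,y,R_t=r).$$

The factor $P(T=t)$ cancels when we condition on $R=(t,r)$. So in either line of (2), the term of $R$ at $(y,(t,r))$ is $P(T=t)$ times the term of $R_t$ at $(y,r)$. Summing the terms gives

$$\Delta(R)=(1-\lambda)\Delta(R_0)+\lambda\Delta(R_1)\qquad\text{for }\Delta\in\{\Delta_{\rm sep},\Delta_{\rm suff}\}.\tag{5}$$

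*Step 3: Conclusion.* Taking $R_0$ constant and $R_1=X$ in (5) gives $\Delta_{\rm sep}(R)=\lambda M$. With Step 1, this shows that the domain is $[0,M]$. Taking instead the infimum over all $R_0,R_1$ with $\Delta_{\rm sep}(R_t)=\xi_t$ gives convexity:

$$\Phi\big((1-\lambda)\xi_0+\lambda\xi_1\big)\le(1-\lambda)\Phi(\xi_0)+\lambda\Phi(\xi_1).$$

If $A\perp Y\mid X$, then the predictor $X$ satisfies sufficiency, so $\Phi(M)=0$. The last display, with $\xi_0=\xi$, $\xi_1=M$ and $\lambda=(\xi'-\xi)/(M-\xi)$, is then (3). ◀

The proof also says how to realize (3): output the raw data with probability $\lambda$, output the prediction otherwise, and indicate which was done. When $A\perp Y\mid X$, this multiplies both $\Delta_{\rm suff}$ and $M-\Delta_{\rm sep}$ by exactly $1-\lambda$.

### 4.2 The Achievable Region and Performance

The original argument also tracks the performance $I_f(R;Y)$. The same coin handles this third coordinate, which recovers the convexity and monotonicity statements of [2, Lemma 10 and Theorem 21].

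▶ **Corollary 6.** *Suppose that the triple $\big(\Delta_{\rm sep}(R),\Delta_{\rm suff}(R),I_f(R;Y)\big)$ is finite for every predictor $R$. Then the set $\mathcal S$ of these triples is convex, and $\Psi(\xi):=\sup\{I_f(R;Y)\mid\Delta_{\rm sep}(R)=\xi\}$ is concave and nondecreasing on $[0,M]$.*

**Proof.** By (1), $I_f(R;Y)=\sum_rP(r)D_f[P(Y|r)\|P(Y)]$. The cancellation in Step 2 shows that (5) holds for this quantity too, so $\mathcal S$ is convex and $\Psi$ is concave. Since $P(Y|r)=\sum_xP(x|r)P(Y|x)$, Jensen's inequality gives $I_f(R;Y)\le I_f(X;Y)$. Thus $\Psi$ is largest at $M$. A concave function that is largest at its right endpoint is nondecreasing. ◀

## 5 Discussion

The proof shows what each assumption is for. Convexity comes from the freedom to attach one random bit to the output. Monotonicity comes from the fact that, when $A\perp Y\mid X$, the predictor $X$ is both the worst for separation and the best for sufficiency. Since the bit enlarges the output alphabet, the argument does not apply when predictors are required to be binary.

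Benger and Ligett also prove the lower bound $\Phi(\xi)\ge\xi+I(A;Y)-I(A;X)$ for Shannon information [2, Theorem 15]. Their proof by the chain rule is already short. We note only that it needs no compactness either: it bounds each predictor separately, so one can take an infimum in place of a minimizer.

## References

1. Rudolf Ahlswede and János Körner. Source coding with side information and a converse for degraded broadcast channels. *IEEE Transactions on Information Theory*, 21(6):629–637, 1975.
2. Etam Benger and Katrina Ligett. Mapping the tradeoffs and limitations of algorithmic fairness. In *Symposium on Foundations of Responsible Computing (FORC)*, LIPIcs 329, Article 19, 2025. doi:10.4230/LIPIcs.FORC.2025.19.
3. Etam Benger and Katrina Ligett. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. In *International Conference on Machine Learning*, 2026. arXiv:2602.07285.
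4. Flavio P. Calmon, Ali Makhdoumi, Muriel Médard, Mayank Varia, Mark Christiansen, and Ken R. Duffy. Principal inertia components and applications. *IEEE Transactions on Information Theory*, 63:5011–5038, 2017. arXiv:1704.00820.
5. Alexandra Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. *Big Data*, 5(2):153–163, 2017.
6. Abbas El Gamal and Young-Han Kim. *Network Information Theory*. Cambridge University Press, 2011.
7. Hsiang Hsu, Shahab Asoodeh, Salman Salamatian, and Flavio P. Calmon. Generalizing bottleneck problems. arXiv:1802.05861, 2018.
8. Sudeep Kamath and Venkat Anantharam. On non-interactive simulation of joint distributions. arXiv:1505.00769, 2015.
9. Jon Kleinberg, Sendhil Mullainathan, and Manish Raghavan. Inherent trade-offs in the fair determination of risk scores. In *Innovations in Theoretical Computer Science (ITCS)*, pages 43:1–43:23, 2017.
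10. Yury Polyanskiy and Yihong Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
11. Hans S. Witsenhausen and Aaron D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Transactions on Information Theory*, 21(5):493–501, 1975.
12. Shizhou Xu. Separation-utility Pareto frontier: An information-theoretic characterization. arXiv:2602.04408, 2026.

## A Continuity and Attainment

Nothing in the appendices is used in the proof of Theorem 5. Here we recover the remaining assertions of [2, Corollary 11]. The alphabet reduction below is the standard proof of Carathéodory's theorem, which underlies the cardinality bounds in [1, 11]. The bound $|\mathcal X|+1$ is also stated in [2, Appendix E].

▶ **Proposition 7.** *Suppose that both deviations are finite for every predictor, as is the case when $f(0)<\infty$. Then $\Phi$ is continuous on $[0,M]$, and each $\Phi(\xi)$ is attained by a predictor with at most $|\mathcal X|+1$ values.*

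**Proof.** *Reducing the alphabet.* Suppose that $R$ takes more than $|\mathcal X|+1$ values, each with positive probability. Let $s_r$ and $u_r$ be the contributions of the value $r$ to $\Delta_{\rm sep}$ and $\Delta_{\rm suff}$ in (2), and let $w_r:=(P(r|x))_{x\in\mathcal X}$. The vectors $(w_r,s_r)\in\mathbb R^{|\mathcal X|+1}$ satisfy a nontrivial linear relation $\sum_rc_r(w_r,s_r)=0$. The $w_r$ are nonnegative and nonzero, so $c$ has entries of both signs. After multiplying $c$ by a suitable nonzero scalar, we may assume that $\sum_rc_ru_r\ge0$ and $\max_rc_r=1$.

Then $(1-c_r)P(r|x)$ is a channel with fewer outputs. It leaves the conditional distributions given each surviving $r$ unchanged, so it multiplies $s_r$ and $u_r$ by $1-c_r$. Hence it preserves $\Delta_{\rm sep}$ and does not increase $\Delta_{\rm suff}$. By repeating this step, we may restrict Definition 4 to the compact set $K$ of channels from $\mathcal X$ to $\{1,\dots,|\mathcal X|+1\}$.

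*The deviations on $K$.* Adding a multiple of $t-1$ to $f$ changes no divergence. Subtracting a supporting line at $1$, we may therefore assume that $f\ge0$. By (2), $\Delta_{\rm sep}$ and $\Delta_{\rm suff}$ are, respectively, the sums over $(a,y,r)$ of

$$P(y,r)P(a|y)\,f\!\left(\frac{P(a|y,r)}{P(a|y)}\right)\qquad\text{and}\qquad P(y,r)P(a|r)\,f\!\left(\frac{P(a|y,r)}{P(a|r)}\right),$$

where a term is zero if a factor in front of $f$ is zero.

Consider a term of the first kind with $P(a|y)>0$. By (4), the argument of $f$ stays in the closed interval spanned by the numbers $P(a|y,x)/P(a|y)$ with $P(x,y)>0$. Since $M<\infty$, the function $f$ is finite at these numbers, and so it is continuous and bounded on the interval. The term is therefore continuous on $K$, including where $P(y,r)=0$.

A term of the second kind is nonnegative and continuous on the relatively open set where $P(y,r)>0$ and $P(a,r)>0$, and is zero elsewhere. Thus $\Delta_{\rm sep}$ is continuous on $K$, and $\Delta_{\rm suff}$ is lower semicontinuous on $K$.

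*Passing to a limit.* Let $\xi_n\to\xi$ in $[0,M]$. Choose channels in $K$ with $\Delta_{\rm sep}(R_n)=\xi_n$ and $\Delta_{\rm suff}(R_n)\le\Phi(\xi_n)+1/n$. Pass to a subsequence along which $\Phi(\xi_n)$ tends to its limit inferior and the channels converge. The limiting predictor $R$ has $\Delta_{\rm sep}(R)=\xi$, and

$$\Phi(\xi)\le\Delta_{\rm suff}(R)\le\liminf_n\Phi(\xi_n).$$

So $\Phi$ is lower semicontinuous, and the choice $\xi_n\equiv\xi$ shows that the infimum is attained. Finally, $\Phi$ is finite and convex, so it lies below the chords from $(\xi,\Phi(\xi))$ to the two ends of its graph. Hence it is also upper semicontinuous. ◀

## B The Achievable Region Need Not Be Compact

Lemma 10 of [2] asserts that $\mathcal S$ is compact, on the grounds that its auxiliary functions are continuous on the simplex. However, $\chi^2$-information is discontinuous at the boundary of the simplex. Kamath and Anantharam [8, Remark 8] record the same discontinuity for maximal correlation.

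▶ **Example 8.** Let $f(t)=(t-1)^2$, and let $X=Y=A$ be a uniform bit. For a predictor $R$, put $p_r:=P(Y=1|r)$. The distribution $P(A|y,r)$ is the point mass at $y$, and its divergence from $P(A|r)$ is $1/P(y|r)-1$. Hence (1) and (2) give

$$\Delta_{\rm sep}(R)=0,\qquad\Delta_{\rm suff}(R)=\Pr[0<p_R<1],\qquad I_f(R;Y)=\mathbb E\,(2p_R-1)^2.$$

Flipping $X$ with probability $\varepsilon\in(0,\frac12)$ achieves the point $(0,1,(1-2\varepsilon)^2)$, so $(0,1,1)$ lies in the closure of $\mathcal S$. But $I_f(R;Y)=1$ forces $p_R\in\{0,1\}$ almost surely, and then $\Delta_{\rm suff}(R)=0$. So $(0,1,1)\notin\mathcal S$, and $\mathcal S$ is not closed.

This example does not affect the convexity argument in [2], which is enough for the tradeoff theorem. It does leave a gap in the proof of [2, Corollary 11] for $\chi^2$-divergence, and Proposition 7 fills that gap.

## C The Finiteness Assumption Cannot Be Dropped

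Step 2 and the convexity inequality do not use $M<\infty$, and neither does the equality $\Phi(M)=0$ when $A\perp Y\mid X$. Monotonicity, however, can fail when $M=\infty$.

▶ **Example 9.** Let $f(t)=t^3+t^{-1}-2$, so that

$$D_f[P\|Q]=\sum_{u:\,Q(u)>0}\left(\frac{P(u)^3}{Q(u)^2}+\frac{Q(u)^2}{P(u)}\right)-2.$$

Let $X$ be a uniform bit. Given $X=0$, set $A=Y=0$. Given $X=1$, let $A$ and $Y$ be independent uniform bits. Then $A\perp Y\mid X$. Since $P(A,Y)$ has full support, the constant predictor shows that $\Phi(0)<\infty$.

Consider an output $r$ of a predictor, and put $q:=P(X=1|r)$. Given $Y=1$, the attribute is uniform regardless of $r$. Given $Y=0$, we have $P(A=1|Y=0)=\frac16$ and

$$p:=P(A=1|Y=0,r)=\frac{q}{4-2q}\in\left[\frac q4,\frac12\right].$$

Therefore $r$ contributes $P(r)s(q)$ to $\Delta_{\rm sep}$, where

$$s(q)=\left(1-\frac q2\right)\left(36p^3+\frac{36}{25}(1-p)^3+\frac1{36p}+\frac{25}{36(1-p)}-2\right).$$

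We have $s(0)=\infty$, so $M=\infty$. For $q>0$ we have $s(q)\le6+\frac1{9q}$, and $s(q)\to\infty$ as $q\downarrow0$.

For $q>0$, keeping only the cubic term at $(a,y)=(1,1)$ gives

$$D_f[P(A,Y|r)\,\|\,P(A|r)P(Y|r)]\ge\frac{(q/4)^3}{(q/2)^4}-2=\frac1{4q}-2\ge s(q)-8.$$

If $\Delta_{\rm sep}(R)$ is finite, then every output of positive probability has $q>0$. Averaging over $r$ therefore shows that $\Phi(\xi)\ge\xi-8$ for every finite $\xi$ in the domain. Flipping $X$ with a small probability $\varepsilon>0$ gives $\xi=\frac12\big(s(\varepsilon)+s(1-\varepsilon)\big)$, which is finite and can be made arbitrarily large. Hence $\Phi(\xi)>\Phi(0)$ for some $\xi>0$.
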